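# Adversarial Bandits Against Partially Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adversarial bandit problem with $K$ arms and $T$ rounds, where the comparator switches arms an unknown number $S$ of times. Regret $\tilde O(\sqrt{SKT})$ for all $S$ at once is possible against an oblivious adversary and impossible against an adaptive one. We determine the optimal regret between these extremes. Starting from an oblivious plan, the adversary may rewrite the plan $m$ times, corrupt it by a total amount $\Gamma$, and use $\mathcal I$ nats of information about the agent. We give a master-base algorithm that knows none of $S,m,\Gamma,\mathcal I$ and achieves

$$\tilde O\big(\min\{\sqrt{SKT\rho},\,S\sqrt{KT}\}\big),\qquad \rho=1+\frac{\Gamma}{\sqrt{KT}}+\frac{(m+\mathcal I)^2}{S}.$$

We prove a matching lower bound for all algorithms with near-optimal static regret. More generally, we identify the whole Pareto frontier in these four parameters up to logarithmic factors.

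## 1 Introduction

In a bandit problem, an agent repeatedly chooses an arm and sees only the loss of that arm. In applications such as recommendation, the best arm changes over time, so it is natural to compete with sequences of arms that switch $S$ times. The losses may also react to the agent, since users and competitors respond to what it has done. The agent rarely knows either the number of switches or the strength of this reaction.

Not knowing $S$ costs only logarithmic factors with full information (Daniely et al., 2015) and in non-stationary stochastic bandits (Auer et al., 2019; Wei & Luo, 2021; Suk & Kpotufe, 2022). In adversarial bandits, EXP3.S achieves $\tilde O(\sqrt{SKT})$ when it is tuned with $S$ (Auer et al., 2002). For unknown $S$, Bandit-over-Bandit adds a term of order $T^{3/4}$ (Cheung et al., 2019). Kim & Yun (2025) use the master-base framework of Agarwal et al. (2017) and give the bound $\tilde O(\min\{\sqrt{SKT\rho},S\sqrt{KT}\})$. Their $\rho$ is a variance term generated by the algorithm, and it is unclear which environments make it small.

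The two extreme adversaries are now understood. Against an adaptive adversary, Marinov & Zimmert (2021) show that optimal static regret forces switching regret of order $S\sqrt{KT}$. Against an oblivious adversary, Qian & Wei (2026) overcome this barrier for piecewise-constant losses. Zhang (2026) then obtains expected regret $\tilde O(\sqrt{SKT})$ for all $S$ and all fixed loss sequences. That guarantee does not cover an adversary that reacts even once.

In this paper, we determine how much reaction an agent can tolerate. We measure reaction by revisions of a plan, by corruption of the plan, and by information. One algorithm achieves a bound of the form proposed by Kim & Yun, with $\rho$ now an explicit property of the adversary, and this $\rho$ cannot be improved. Up to logarithmic factors, the consequences are as follows.

- The first $\sqrt S$ revisions or nats are free. Each further one costs $\sqrt{KT}$, until the fully adaptive rate is reached.
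- The first $\sqrt{KT}$ units of corruption are free. Beyond this, corruption multiplies the regret by $(\Gamma/\sqrt{KT})^{1/2}$, again up to the fully adaptive rate.
- For every algorithm, some setting of our single tuning parameter has worst-case regret at least as good for all $(S,m,\Gamma,\mathcal I)$ simultaneously.

Our algorithm takes its architecture from Zhang (2026): a slow main learner is challenged on dyadic intervals, and its rate doubles when the challengers have saved enough loss. The use of savings to pay for exploration appears in Qian & Wei (2026), and random multi-scale schedules appear in Auer et al. (2019) and Wei & Luo (2021). With fixed losses, the main learner can be kept independent of the challengers. This fails in our setting, because the adversary can watch a challenger and then steer the main learner. Our key step shows that the main learner's loss on an interval can be *forecast* from its state at the start of the interval, and that the forecast survives adaptive corruption (Lemma A.4). This yields an exponential tail bound, from which the information bound follows.

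The three measures have precedents elsewhere. Revisions correspond to the bounded interruptions of Sadigurschi et al. (2023) for streaming algorithms. Corruption budgets were used for stochastic bandits by Lykouris et al. (2018). Our use of information follows adaptive data analysis (Russo & Zou, 2016).

## 2 Problem Statement

Let $2\le K\le T$. In round $t$, the adversary chooses $\ell_t\in[0,1]^K$ using its own randomness and the past arms $a_1,\dots,a_{t-1}$. The agent then pulls $a_t\in[K]$ and observes $\ell_t(a_t)$. For $0\le S<T$, let $\mathcal K_S$ be the set of sequences in $[K]^T$ with at most $S$ switches. Put $\bar S=S+1$ and

$$\mathrm{Reg}_S=\sum_{t=1}^T\ell_t(a_t)-\min_{\kappa\in\mathcal K_S}\sum_{t=1}^T\ell_t(\kappa_t).$$

An **$(m,\Gamma)$-adversary** writes a *plan*, which is a table in $[0,1]^{T\times K}$, before the game starts. Between rounds it may replace the plan by any other, at most $m$ times in total. Its losses satisfy

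$$\sum_{t=1}^T\big\|\ell_t-(\text{row $t$ of the plan in force in round $t$})\big\|_\infty\le\Gamma .$$

Revisions and corruptions may depend on the entire past. The $(0,0)$-adversaries are the oblivious ones, and every adversary is a $(0,T)$-adversary.

Fix an agent. An adversary has **budget $(m,\Gamma,\mathcal I)$** if there is an $(m,\Gamma)$-adversary with $\mathrm{KL}(P\|Q)\le\mathcal I$. Here $P$ and $Q$ are the laws of the transcript $(\ell_t,a_t)_{t\le T}$ under the first and the second adversary.

To interpret $\mathcal I$, let $\omega$ be the agent's random seed and let $\mathrm{MI}$ denote mutual information. Then

$$\text{every adversary has budget }\big(0,\,0,\,\mathrm{MI}(\omega;\ell_{1:T})\big).\tag{1}$$

Indeed, let the reference adversary draw $\ell_{1:T}$ from its marginal law, independently of $\omega$. The transcript is a function of $(\omega,\ell_{1:T})$, so (1) follows from the data processing inequality.

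Let $R(S,m,\Gamma,\mathcal I)$ be the supremum of $\mathbb E[\mathrm{Reg}_S]$ over adversaries with budget $(m,\Gamma,\mathcal I)$. For $B>0$, write $U=KT/B$ and

$$\Phi_B(S,m,\Gamma,\mathcal I)=\min\Big\{T,\;B+\sqrt{\bar SKT}+\min\big\{\bar SU,\;(m+\mathcal I)U+\sqrt{\bar S\Gamma U}\big\}\Big\}.$$

We will show that $\Phi_B$ is the optimal regret among agents whose static regret against oblivious adversaries is $B$. The notation $\tilde O$ hides a fixed power of $\log T$.

## 3 Algorithms and Regret Analysis

### 3.1 Master-Base Framework

The algorithm has one parameter $B\ge\sqrt{KT}$. If $B>T/16$, all our upper bounds hold for any agent, so we assume $B\le T/16$.

The master works in epochs $j=0,1,\dots$, with $B_j=2^jB$ and $\eta_j=B_j/(KT)$. It runs an *anchor* with rate $\lambda_0=\eta_j$, together with $H=1+\lceil\log_2T\rceil$ *bases*. For $h\in[H]$, let

$$\lambda_h=\frac{2^{-h}}{8K},\qquad n_h=\frac1{\lambda_h^2K},\qquad q_h=\frac{\eta_j}{\lambda_hH^2}.$$

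The rate $\lambda_h$ suits a comparator with about $T/n_h$ switches.

A *block* is a set of rounds $\{k2^i+1,\dots,(k+1)2^i\}$ with integers $i,k\ge0$, counted from the start of the epoch. For each base with $\lambda_h\ge\eta_j$ and each block of length at most $n_h$, the master tosses a *wake-up coin* in the first round of the block. The coins are independent and show heads with probability $q_h$. Base $h$ is *awake* in a round if one of its blocks containing that round has heads. Bases with $\lambda_h<\eta_j$ never wake.

### 3.2 Multiplicative Updates with Dividends

We refer to the anchor and the bases as *units*. A unit with rate $\lambda$ keeps positive weights $v\in\mathbb R^K$ whose sum $|v|$ is at most $\mu=1-2\lambda K$. When selected, it proposes arm $a$ with probability $r(a)=v(a)+2\lambda$, and it abstains with the remaining probability.

If a selected unit proposes $a$ and receives a score $y\in[-1,1]$, we set $\hat y(a)=y/r(a)$ and set the other coordinates to zero. If it abstains or is not selected, we set $\hat y=0$. The update is

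$$\tilde v(a)=v(a)\big(1+\lambda\hat y(a)\big)+4\lambda^2,\qquad v\leftarrow\tilde v/\nu .\tag{2}$$

This is the Prod update (Cesa-Bianchi et al., 2007) with an additive term. That term acts both as a fixed share (Herbster & Warmuth, 1998) and as the confidence bonus of EXP3.P (Auer et al., 2002).

The anchor uses $\nu=|\tilde v|/\mu$, so it never abstains. A base uses $\nu=\max\{1,|\tilde v|/\mu\}$ and pays the master the **dividend** $d=(|\tilde v|-\mu)_+/\lambda$. Dividends are nonnegative, and they measure loss saved relative to the anchor.

### 3.3 Master-Base Algorithm with Dividends

> **Algorithm 1**
>
> **Input:** $T,K,B$. Run epochs $j=0,1,\dots$ until $T$ rounds have been played.
>
> **Initialization of epoch $j$:** Set $D_j=0$. Give the anchor uniform weights with sum $1-2\eta_jK$. Give base $h$ weight $4\lambda_h^2$ on every arm.
>
> **While $D_j<70B_j$, play a round $t$:**
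>
> 1. **Wake bases.** Toss the coins of the blocks that start in this round.
> 2. **Select a unit and an arm.** Draw $b_t$ from the anchor's distribution. Independently, select the anchor with probability $1/2$ and each base with probability $1/(2H)$.
>    - If the anchor is selected, its proposal is $b_t$. Pull $b_t$ and give the score $-\ell_t(b_t)$.
>    - If an awake base is selected and proposes $a$, toss a fair coin. On heads, pull $a$ and give the score $-\ell_t(a)$. On tails, pull $b_t$ and give the score $+\ell_t(b_t)$.
>    - Otherwise, pull $b_t$.
> 3. **Update weights.** Apply (2) to the anchor and to every awake base. Add all dividends to $D_j$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $(m,\Gamma)$-adversary and every $z\ge0$, with probability at least $1-e^{-z}$, Algorithm 1 satisfies, for all $S$ simultaneously,*

$$\mathrm{Reg}_S\le34B+CH^7\Big(zU+\min\Big\{\bar SU,\;\sqrt{\bar S(KT+\Gamma U)}+mU\Big\}\Big).$$

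*Proof Sketch.* The complete proof is in Appendix A.1. Let $\bar\ell_t$ be the expected loss of $b_t$. In each epoch, we split the regret against $\kappa$ into $\sum_t(\ell_t(a_t)-\bar\ell_t)$ and $\sum_t(\bar\ell_t-\ell_t(\kappa_t))$.

**Regret from the master.** The bases sleep most of the time, so their exploration costs $O(B_j)$. Their dividends are real savings. Up to deviations, the first sum is at most $21B_j-D_j$.

**Regret from the anchor.** The second sum is at most $13B_j+\tilde O(\bar S/\eta_j)$ against any adversary. This is too weak when $\eta_j$ is small. For that case, fix a base with rate $\lambda$. If the anchor's regret is large, then in many blocks some arm beats the anchor by about $1/\lambda$.

Whether a block will be of this kind can be forecast before its wake-up coin is tossed. The forecast can fail if the adversary revises its plan, or spends $1/\lambda$ corruption, inside the block. Otherwise, heads leads to a dividend of $1/\lambda$. Dividends total $O(B_j)$, so there are only $\tilde O((\lambda B_j+m+\lambda\Gamma+z+1)/q_h)$ such blocks. The anchor's regret is therefore

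$$\tilde O\Big(\frac{\bar S}{\lambda}+\lambda KT+\frac{1+z+m+\lambda\Gamma}{\eta_j}\Big).$$

**Overall regret.** The dividends of each completed epoch cancel the $34B_{j+1}$ charged to the next one. Optimizing over $\lambda$ gives the theorem. ∎

### 3.4 Adversaries with Bounded Information

The deviation term in Theorem 3.1 is linear in $z$, with a coefficient that does not grow with $S$. This allows a change of measure.

**Theorem 3.2.** *For all $S,m,\Gamma,\mathcal I$ simultaneously, Algorithm 1 achieves*

$$R(S,m,\Gamma,\mathcal I)=\tilde O\big(\Phi_B(S,m,\Gamma,\mathcal I)\big).$$

*Proof.* Let $P$ and $Q$ be as in the definition of the budget. Put

$$Z=\frac{\mathrm{Reg}_S-34B}{CH^7U}-\frac{\sqrt{\bar S(KT+\Gamma U)}}{U}-m .$$

This is a bounded function of the transcript. Theorem 3.1 gives $Q(Z>z)\le e^{-z}$ for all $z\ge0$, so $\mathbb E_Q[e^{Z/2}]\le2$. The Donsker–Varadhan inequality gives

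$$\tfrac12\mathbb E_P[Z]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^{Z/2}]\le\mathcal I+\log2 .$$

Since $U\le B$, it follows that

$$\mathbb E_P[\mathrm{Reg}_S]=\tilde O\Big(B+\sqrt{\bar SKT}+\sqrt{\bar S\Gamma U}+(m+\mathcal I)U\Big).$$

The actual adversary is also a $(0,T)$-adversary. Integrating Theorem 3.1 for it gives $\mathbb E_P[\mathrm{Reg}_S]=\tilde O(B+\bar SU)$. Finally, $\mathrm{Reg}_S\le T$. ∎

Taking $B=\sqrt{KT}$ gives the bound in the abstract, with $\bar S$ in place of $S$.

### 3.5 Regret Lower Bound

**Theorem 3.3.** *Take any agent, and let $B=R(0,0,0,0)$ be its worst-case static regret against oblivious adversaries. For an absolute constant $c>0$ and all $S,m,\Gamma,\mathcal I$,*

$$R(S,m,\Gamma,\mathcal I)\ge\frac{c}{\log(T+1)}\,\Phi_B(S,m,\Gamma,\mathcal I).$$

*Proof Sketch.* The complete proof is in Appendix A.2. As in Marinov & Zimmert (2021) and Qian & Wei (2026), the adversary offers a good arm and withdraws it when the agent finds it. An agent with static regret $B$ pulls a typical bad arm only about once in $U$ rounds. We hide offers in $S/2$ windows of length $w$, so that the agent's observations look exactly like an i.i.d. instance. The agent finds about $k=Sw/U$ offers, and only these need to be withdrawn. This takes $k$ revisions, or $kw$ corruption, or $k\log(T+1)$ nats, and it causes regret of order $Sw$. ∎

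Every agent has $B\ge\sqrt{KT}/20$ (see Appendix A.2). By Theorems 3.2 and 3.3, Algorithm 1 with parameter $\max\{B,\sqrt{KT}\}$ therefore matches that agent at every $(S,m,\Gamma,\mathcal I)$, up to logarithmic factors.

We now compare with earlier bounds. At $m=\Gamma=\mathcal I=0$, we recover the rate of Zhang (2026). Our bound has more logarithmic factors, but it holds with high probability. At $\Gamma=T$, we recover the frontier $B+\bar SKT/B$ of Marinov & Zimmert (2021). The same algorithm attains both.

**Remark 3.4.** Corruption does not enter additively. With $\Gamma=\sqrt{SKT}$, an additive term would leave the rate $\sqrt{SKT}$ unchanged. Theorem 3.3 shows that near-optimal static regret instead forces $\tilde\Omega(\min\{T,S^{3/4}\sqrt{KT}\})$. The reason is that the adversary pays only for the few offers that the agent finds.

**Remark 3.5 (Implementation).** All updates are in closed form, and a round takes $O(KH+H^2)$ operations.

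## 4 Conclusion

We determined the regret of adversarial bandits with an unknown number of switches against adversaries with bounded revisions, corruption and information. The bounds are tight up to logarithmic factors along the whole Pareto frontier, and the algorithm needs none of the three budgets. We have not optimized the logarithmic factors, and their exact form remains open.

## A Appendix

### A.1 Proof of Theorem 3.1

We may assume $\Gamma\le T$. Until the last step, we fix an epoch $j$, condition on the history at its start, and write $\eta=\eta_j$. We number the rounds of the epoch from 1. Sums over $t$ include only rounds played in the epoch, and all processes are stopped when it ends.

Let $\mathcal F_t$ contain everything determined before the wake-up coins of round $t$, including $\ell_t$ and the plan in force. Let $\mathbb E_t$ be expectation given $\mathcal F_t$ and those coins. Suppose that $\zeta_t$ is determined by the end of round $t$ and takes values in a fixed interval of length $c$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-z}$,

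$$\sum_t(\zeta_t-\mathbb E_t\zeta_t)\le c^2\eta T/8+z/\eta .\tag{3}$$

**Basic facts.** Call the anchor and the awake bases *active*. We write $v_{t,h}$, $r_{t,h}$ and so on for unit $h$, with $h=0$ for the anchor, and we drop $h$ when it is clear.

For an active unit, put $\xi_t=\langle v_t,\hat y_t\rangle$. At most one coordinate of $\hat y_t$ is nonzero and $v_t\le r_t$, so $|\xi_t|\le1$. Also,

$$|\tilde v_t|=|v_t|+\lambda\xi_t+4\lambda^2K.\tag{4}$$

At most one unit has $\xi_t\neq0$. Hence the dividends of one round sum to at most $1+\sum_{h\ge1}4\lambda_hK\le3/2$. It follows that $D_j\le71B_j$, and that an epoch reaches its threshold only if $70B_j\le3T/2$. So every epoch that starts has $B_j\le T/16$, and there are at most $H$ epochs. Every active unit therefore satisfies

$$\frac1{\sqrt{KT}}\le\lambda\le\frac1{16K},\qquad\mu\ge\frac78,\qquad0<\nu_t\le2,\qquad2\lambda^2\le v_t(a)\le1 .$$

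Let $\bar\ell_t=\langle r_{t,0},\ell_t\rangle$ and $f_t=\mathbb E_t\hat y_t$. For the anchor and for an awake base $h$,

$$f_{t,0}(a)=-\frac{\ell_t(a)}2,\qquad f_{t,h}(a)=\frac{\bar\ell_t-\ell_t(a)}{4H}.\tag{5}$$

**Lemma A.1.** *For an active unit, let $x_t(a)=\lambda\hat y_t(a)+4\lambda^2/r_t(a)$. Then*

$$\mathbb E_t\Big[\frac{e^{\lambda f_t(a)}}{1+x_t(a)}\Big]\le1.\tag{6}$$

*If the unit is active throughout an interval $I$, then*

$$\sum_{t\in I}\log(1+x_t(a))\le\log\frac1{2\lambda^2}+\sum_{t\in I}\log\nu_t .\tag{7}$$

*Proof.* Write $x=x_t(a)=\alpha+\beta$, with $\alpha=\lambda\hat y_t(a)$ and $\beta=4\lambda^2/r_t(a)$. We have $|\alpha|\le1/2$, $0\le\beta\le2\lambda$, $|\mathbb E_t\alpha|\le\lambda$ and $\mathbb E_t\alpha^2\le\beta/4$. Thus $\mathbb E_tx^2\le\beta/4+4\lambda\beta\le\beta/2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,

$$\mathbb E_t[1/(1+x)]\le1-\lambda f_t(a)\le e^{-\lambda f_t(a)}.$$

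For (7), the bound $v_t\le r_t$ gives $v_{t+1}(a)\ge v_t(a)(1+x_t(a))/\nu_t$. Take logarithms, sum over $I$, and use $2\lambda^2\le v\le1$. ∎

#### Regret from the master

**Lemma A.2.** *With probability at least $1-2e^{-z}$,*

$$\sum_t(\ell_t(a_t)-\bar\ell_t)\le21B_j-D_j+6z/\eta .$$

*Proof.* Let $N_h$ be the number of rounds in which base $h$ is awake, and let $\Lambda=\sum_{h\ge1}\lambda_hKN_h$. For an awake base, $|v_{t+1}|=|\tilde v_t|-\lambda d_t$. Summing (4) and using $|v_{1,h}|=4\lambda_h^2K$ gives

$$D_j\le\sum_t\sum_{h\text{ awake}}\xi_{t,h}+4\Lambda+\tfrac12 .$$

The sampling rule and (5) give

$$\mathbb E_t\ell_t(a_t)=\bar\ell_t-\sum_{h\text{ awake}}\langle r_{t,h},f_{t,h}\rangle,\qquad \mathbb E_t\xi_{t,h}\le\langle r_{t,h},f_{t,h}\rangle+\lambda_hK .$$

Apply (3) to $\zeta_t=\ell_t(a_t)+\sum_{h\text{ awake}}\xi_{t,h}\in[-1,2]$. Since $K\ge2$ and $B_j\ge2$, we obtain

$$\sum_t(\ell_t(a_t)-\bar\ell_t)+D_j\le5\Lambda+B_j+z/\eta .$$

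It remains to bound $\Lambda$. Regard all wake-up coins for blocks starting in $[1,T]$ as drawn in advance. Then $\eta\Lambda$ is at most the sum of the independent variables $\eta\lambda_hK|J|\,\mathbf 1\{\text{the coin of }(h,J)\text{ is heads}\}$. Each lies in $[0,1]$, because $|J|\le n_h$ and $\lambda_h\ge\eta$.

There are at most $H$ bases and $H$ block lengths. As $n_h\le T$, the blocks of one length have total length at most $2T$. So the sum has mean at most $2\eta B_j$. Using $\mathbb Ee^X\le e^{2\mathbb EX}$ for $X\in[0,1]$, we get $\Lambda\le4B_j+z/\eta$ with probability at least $1-e^{-z}$. ∎

#### Regret from the anchor: any adversary

**Lemma A.3.** *With probability at least $1-2e^{-z}$, for all $S$ and all $\kappa\in\mathcal K_S$,*

$$\sum_t(\bar\ell_t-\ell_t(\kappa_t))\le13B_j+(6H\bar S+4z)/\eta .$$

*Proof.* By (6), the product $\prod_te^{\eta f_t(\kappa_t)}/(1+x_t(\kappa_t))$ is a supermartingale for each fixed $\kappa$. Give a sequence with $s$ switches the weight $(2KT)^{-(s+1)}$. These weights sum to at most 1. Apply Ville's inequality with a weighted union bound, and then apply (7) on each constant segment of $\kappa$. With probability at least $1-e^{-z}$, for all $S$ and $\kappa\in\mathcal K_S$,

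$$-\frac\eta2\sum_t\ell_t(\kappa_t)\le z+\bar S\log\frac{KT}{\eta^2}+\sum_t\log\nu_t .$$

Here $\log(KT/\eta^2)\le2\log(KT)\le3H$.

For the anchor, $\xi_t\in[-1,0]$. By (4),

$$\log\nu_t\le(\eta\xi_t+4\eta^2K)/\mu\le\eta\xi_t+5\eta^2K.$$

Also $\mathbb E_t\xi_t=-\langle v_t,\ell_t\rangle/2\le-\bar\ell_t/2+\eta K$. Apply (3) to $\xi_t$ and rearrange. ∎

#### Regret from the anchor: forecasting a block

Fix a base $h$ and write $\lambda=\lambda_h$, $q=q_h$ and $G=C_1H^2/\lambda$. Here $C_1\ge16$ is a sufficiently large absolute constant. We call the base *eligible* if $\eta G\le1/8$. An eligible base has $\lambda\ge\eta$. Assume in the next two lemmas that $h$ is eligible.

Let $J$ be a block of length $n\le n_h$ whose first round $s$ is played. Let $\ell^\circ$ be the plan in force in round $s$. Call $J$ **spoiled** if either of the following holds:

- the epoch ends before the last round of $J$ is played;
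- $\sum_{t\in J}\|\ell_t-\ell_t^\circ\|_\infty>1/\lambda$.

A block that extends past the end of the game is surely spoiled. For any other block, we define a forecast as follows.

Let $p_t=v_{t,0}/\mu$ be the anchor's normalized weights, and let $\theta=\eta/2$. Starting from $u_s=p_s$, put

$$\psi_t=\langle u_t,\ell_t^\circ\rangle,\qquad\phi_t(a)=\frac{1-\theta\ell_t^\circ(a)}{1-\theta\psi_t},\qquad u_{t+1}(a)=u_t(a)\phi_t(a).$$

Each $u_t$ is a probability vector. For an interval $I\subseteq J$, define the real and the forecast advantage of arm $a$ by

$$A(I,a)=\sum_{t\in I}(\bar\ell_t-\ell_t(a)),\qquad A^\circ(I,a)=\sum_{t\in I}(\psi_t-\ell^\circ_t(a)).$$

Call $J$ **promising** if $A^\circ(I,a)\ge2G$ for some $I$ and $a$. In that case, let $\tau$ be the earliest right endpoint of such an interval. Otherwise, let $\tau$ be the last round of $J$. The forecast, the property of being promising, and $\tau$ are all $\mathcal F_s$-measurable.

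**Lemma A.4.** *Condition on $\mathcal F_s$ and on the wake-up coins of round $s$. With probability at least $1-1/(8T)$, either $J$ is spoiled, or*

$$|A(I,a)-A^\circ(I,a)|\le G\quad\text{for all intervals }I\subseteq[s,\tau]\text{ and all arms }a.$$

*Proof.* The constants hidden in $O(\cdot)$ in this proof do not depend on $C_1$.

*Step 1: bounded test functions.* For $s\le t\le e\le\tau$, let $g_{t,e}(a)=\prod_{i=t}^e\phi_i(a)$, and let $g_{e+1,e}\equiv1$. We have

$$\phi_i(a)=1+\frac{\theta(\psi_i-\ell_i^\circ(a))}{1-\theta\psi_i}\le\exp\big(\theta(\psi_i-\ell_i^\circ(a))+2\theta^2\big).$$

By the choice of $\tau$, $A^\circ([t,e],a)\le2G+1$. Since $\eta G\le1/8$ and $\eta^2n\le1/2$,

$$0<g_{t,e}(a)\le\exp\big(\theta(2G+1)+2\theta^2n\big)\le2 .$$

*Step 2: an almost conserved quantity.* In this proof, $\hat y_t$, $\nu_t$ and $\mu$ refer to the anchor. Its update is

$$\nu_tp_{t+1}(a)=p_t(a)(1+\eta\hat y_t(a))+4\eta^2/\mu .$$

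Define

$$M_t=\prod_{i=s}^{t-1}\frac{\nu_i}{1-\theta\psi_i},\qquad Y_{t,e}=M_t\langle p_t,g_{t,e}\rangle .$$

Then $Y_{s,e}=\sum_au_{e+1}(a)=1$ and $Y_{e+1,e}=M_{e+1}$. Substituting the update and $g_{t,e}=\phi_tg_{t+1,e}$ gives

$$Y_{t+1,e}-Y_{t,e}=\frac{M_t}{1-\theta\psi_t}\sum_ag_{t+1,e}(a)\Big[p_t(a)\big(\eta\hat y_t(a)+\theta\ell_t(a)\big)+\theta p_t(a)\big(\ell_t^\circ(a)-\ell_t(a)\big)+\frac{4\eta^2}\mu\Big].$$

Let $\Delta_{t,e}$ be the contribution of the first term in the bracket. By (5), $\mathbb E_t\Delta_{t,e}=0$. Since $\sum_ap_t(a)|\hat y_t(a)|\le1/\mu$, we have $|\Delta_{t,e}|=O(\eta)$ whenever $M_t\le2$. In that case, the other two terms contribute $O(\eta\|\ell_t-\ell_t^\circ\|_\infty+\eta^2K)$ in absolute value.

Apply Azuma's inequality and a union bound over $e$. With probability at least $1-1/(8T)$, for all $e\in[s,\tau]$,

$$\Big|\sum_{t=s}^e\mathbf 1\{M_t\le2\}\Delta_{t,e}\Big|+\Big|\sum_{t=s}^e\langle p_t,\eta\hat y_t+\theta\ell_t\rangle\Big|=O(\eta\sqrt{nH}).\tag{8}$$

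Assume (8), and assume that $J$ is not spoiled. Note that $\sqrt{nH}\le\sqrt H/\lambda$ and $\eta Kn\le1/\lambda$. If $M_s,\dots,M_e\le2$, then summing the increments of $Y_{t,e}$ gives

$$|M_{e+1}-1|=O\big(\eta\sqrt{nH}+\eta/\lambda+\eta^2Kn\big)=O(\eta\sqrt H/\lambda).\tag{9}$$

Eligibility means $\eta/\lambda\le1/(8C_1H^2)$, so the right side is at most $1/2$ for large $C_1$. As $M_s=1$, induction on $e$ proves (9) for every $e\in[s,\tau]$.

*Step 3: recovering the anchor's loss.* We have

$$\log\nu_t=\eta\langle p_t,\hat y_t\rangle+O(\eta^2K),\qquad-\log(1-\theta\psi_t)=\theta\psi_t+O(\eta^2),\qquad|\langle p_t,\ell_t\rangle-\bar\ell_t|\le2\eta K.$$

Together with (8), these give

$$\log M_{e+1}=\theta\sum_{t=s}^e(\psi_t-\bar\ell_t)+O(\eta\sqrt H/\lambda).$$

By (9), $|\sum_{t=s}^e(\psi_t-\bar\ell_t)|=O(\sqrt H/\lambda)$ for all $e\le\tau$. An interval is a difference of two prefixes, and replacing $\ell^\circ$ by $\ell$ changes a sum by at most $1/\lambda$. Thus $|A(I,a)-A^\circ(I,a)|=O(\sqrt H/\lambda)$, which is at most $G$ for large $C_1$. ∎

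#### Regret from the anchor: counting blocks

**Lemma A.5.** *With probability at least $1-He^{-z}$, for all $S$ and all $\kappa\in\mathcal K_S$,*

$$\sum_t(\bar\ell_t-\ell_t(\kappa_t))\le O(H^5)\Big(\frac{\bar S}\lambda+\lambda KT+\frac{1+z+m+\lambda\Gamma}{\eta}\Big).$$

*Proof.* For each block $J$ as above, define two indicators.

- $X_J=1$ if $A(I,a)\ge3G$ for some arm $a$ and some interval $I\subseteq J$ of played rounds.
- $W_J=1$ if $J$ is spoiled, or if base $h$ pays at least $1/\lambda$ in dividends during $J$.

*Step 1: one block.* We claim that

$$\mathbb E\big[\exp(qX_J/4-W_J)\mid\mathcal F_s\big]\le1+1/T.\tag{10}$$

This is clear if $J$ extends past the end of the game. If $J$ is not promising, Lemma A.4 shows that the event $\{X_J=1,W_J=0\}$ has probability at most $1/(8T)$. The exponential is at most 2 on this event and at most 1 outside it, so (10) holds.

Suppose that $J$ is promising. Choose, $\mathcal F_s$-measurably, an interval $I\subseteq[s,\tau]$ and an arm $a$ with $A^\circ(I,a)\ge2G$. With probability $q$, the coin of $(h,J)$ is heads, and the base is then awake throughout $J$. Given heads, (5), (6) and Markov's inequality show that, with probability at least $7/8$, the base satisfies

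$$\sum_{t\in I}\log(1+x_t(a))\ge\frac{\lambda A(I,a)}{4H}-\log8 .$$

Assume also the event of Lemma A.4, and assume that $J$ is not spoiled. Then $A(I,a)\ge G$. A base has $\log\nu_t\le2\lambda d_t$, so (7) gives

$$2\lambda\sum_{t\in I}d_t\ge\frac{\lambda G}{4H}-\log\frac4{\lambda^2}\ge\Big(\frac{C_1}4-2\Big)H\ge2 .$$

Thus $\Pr(W_J=1\mid\mathcal F_s)\ge q/2$. The left side of (10) is then at most $e^{q/4}\big(1-(1-e^{-1})q/2\big)\le1$, which proves the claim.

*Step 2: all blocks.* Blocks of one length are disjoint and consecutive, and there are at most $T$ of them. By (10) and Markov's inequality, with probability at least $1-e^{-z}$, they satisfy

$$\frac q4\sum_JX_J\le1+z+\sum_JW_J .$$

Among these blocks:

- at most one is cut short by the end of the epoch;
- at most $m$ contain a revision;
- at most $\lambda\Gamma$ of the remaining ones are spoiled, since each of them uses more than $1/\lambda$ corruption;
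- at most $\lambda D_j\le71\lambda B_j$ contain dividends of $1/\lambda$ or more.

A union bound over the at most $H$ lengths gives

$$\sum_{\text{all }J}X_J\le\frac{4H}q\big(2+z+m+\lambda\Gamma+71\lambda B_j\big).\tag{11}$$

*Step 3: from blocks to regret.* Cut the epoch at the switches of $\kappa$ and at the boundaries of the longest blocks of length at most $n_h$. This produces at most $\bar S+2T/n_h$ pieces.

Scan each piece from left to right, and close an interval whenever its sum of $\bar\ell_t-\ell_t(\kappa_t)$ first reaches $3G$. A closed interval has sum at most $3G+1\le4G$. The remainder of the piece has sum below $3G$.

Each closed interval has at least two rounds. Map it to the smallest block $J$ that contains it. Then $|J|\le n_h$ and $X_J=1$. The interval contains both middle rounds of $J$, so disjoint intervals are mapped to different blocks. Hence

$$\sum_t(\bar\ell_t-\ell_t(\kappa_t))\le4G\Big(\bar S+2\lambda^2KT+\sum_{\text{all }J}X_J\Big).$$

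Substitute (11), and use $G/q=C_1H^4/\eta$ and $B_j/\eta=KT$. ∎

#### Overall regret

Apply Lemmas A.2, A.3 and A.5 to every epoch and every eligible base, with $z'=z+\log(5H^3)$ in place of $z$. All their conclusions hold together with probability at least $1-e^{-z}$.

Let $j^*$ be the last epoch. Every earlier epoch has $D_j\ge70B_j$, and $D_{j^*}\ge0$. Therefore

$$\sum_{j\le j^*}(34B_j-D_j)\le34B+\sum_{j<j^*}(68B_j-D_j)\le34B.\tag{12}$$

Also $\sum_j1/\eta_j\le2U$. Lemmas A.2 and A.3, together with (12), give

$$\mathrm{Reg}_S\le34B+(12H\bar S+20z')U .$$

This proves the bound with the first term of the minimum.

For the second term, fix $h$ and put $\lambda=\lambda_h$. In epochs where $h$ is eligible, use Lemma A.5. In the other epochs, $1/\eta_j\le8C_1H^2/\lambda$, so Lemma A.3 bounds the anchor's regret by $13B_j+O(H^3\bar S/\lambda)+4z'/\eta_j$. Adding Lemma A.2 and using (12), we obtain, for every $h$,

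$$\mathrm{Reg}_S\le34B+O(H^6)\Big(\frac{\bar S}{\lambda_h}+\lambda_h(KT+\Gamma U)+(1+z'+m)U\Big).$$

Let $\lambda^*=\sqrt{\bar S/(KT+\Gamma U)}$. If $\lambda^*>1/(16K)$, then $\sqrt{\bar S(KT+\Gamma U)}>T/16$, and the theorem follows from $\mathrm{Reg}_S\le T$. Otherwise $\lambda_H\le1/(2T)\le\lambda^*\le\lambda_1$, so some $\lambda_h$ is within a factor of 2 of $\lambda^*$. Use this $h$. Finally, $z'=z+O(H)$ and $U\le\sqrt{KT}$, so the remaining terms are absorbed. ∎

### A.2 Proof of Theorem 3.3

We use Theorem 5.1 of Auer et al. (2002). For $K\ge2$ arms and $n$ rounds, it provides a distribution over loss tables under which every agent has expected static regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$.

It follows that $B\ge\sqrt{KT}/20$, and hence $U\le400B$. Write $R=R(S,m,\Gamma,\mathcal I)$, which is nondecreasing in each argument. Concatenating $\bar S$ independent hard instances of length $\lfloor T/\bar S\rfloor$ gives

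$$R\ge B,\qquad R=\Omega\big(\min\{T,\sqrt{\bar SKT}\}\big).\tag{13}$$

If $B>T/768$ or $S\le1$, then (13) proves the theorem. So assume $B\le T/768$ and $S\ge2$. In particular, $U\ge768$.

**Lemma A.6.** *Let $w,u,k$ be positive integers with $k\le u\le S/2$, $uw\le T$ and $uw\le kU/768$. There is an adversary with $\mathbb E[\mathrm{Reg}_S]\ge uw/16$ that has each of the three budgets*

$$(k,0,0),\qquad(0,kw,0),\qquad(0,0,k\log(T+1)).$$

*Proof.* In the *null instance*, arm 1 has loss $1/4$, and the losses of the other arms are independent fair bits. This instance is oblivious, so the agent pulls arms other than arm 1 at most $4B$ times in expectation.

Form $N=\lfloor T/w\rfloor\ge T/(2w)$ disjoint windows of length $w$. In each window, designate the arm other than arm 1 that has the fewest expected pulls there under the null instance. *Attack* the $u$ windows in which this number is smallest. The expected number of pulls of designated arms in attacked windows, under the null instance, is at most

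$$\frac uN\cdot\frac{4B}{K-1}\le\frac{16uw}U\le\frac k{48}.\tag{14}$$

*The adversary.* Its plan is the null instance with one change. In attacked window $i$, the designated arm has the same loss $V_i$ in every round, where the $V_i$ are independent fair bits.

A window is *triggered* when the agent first pulls its designated arm inside it. To *react* is to replace that arm's losses in the remaining rounds of the window by fresh fair bits. Our adversary reacts to the first $k$ triggers.

A reaction can be made with one revision, or with corruption at most $w$. This gives the first two budgets. The final loss table is a function of the adversary's private bits and of the reaction times. The private bits are independent of the agent's seed, and the reaction times take at most $(T+1)^k$ values. So $\mathrm{MI}(\omega;\ell_{1:T})\le k\log(T+1)$, and (1) gives the third budget.

*The regret.* Let $\kappa$ play the designated arm in attacked windows with $V_i=0$, and arm 1 everywhere else. It has at most $2u\le S$ switches.

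First consider an ideal adversary that reacts to every trigger. Each $V_i$ is then observed at most once, and it affects no earlier observation. Hence the agent's observations have exactly their null law. In particular, the agent's expected loss is at least $1/4$ in every round. By (14), the expected number of triggered windows is at most $k/48$.

In attacked window $i$,

$$\sum_t\big(\tfrac14-\ell_t(\kappa_t)\big)\ge\frac w4\mathbf 1\{V_i=0\}-w\,\mathbf 1\{\text{window }i\text{ is triggered}\}.$$

So the expected regret against $\kappa$ within attacked windows is at least $uw/8-kw/48\ge5uw/48$.

Now couple the actual adversary with the ideal one. The two runs agree unless the ideal run has more than $k$ triggers, which has probability at most $1/48$. The regret within attacked windows lies in $[-uw,uw]$. Its expectation under the actual adversary is therefore at least $5uw/48-2uw/48=uw/16$.

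Outside attacked windows, $\kappa$ has loss $1/4$ and the agent has expected loss at least $1/4$. This proves the lemma. ∎

**Revisions and information.** Let $k_0=\max\{m,\lfloor\mathcal I/\log(T+1)\rfloor\}$. If $k_0=0$, then $(m+\mathcal I)U\le400B\log(T+1)$, which is covered by (13). Otherwise $m+\mathcal I\le3k_0\log(T+1)$. Apply Lemma A.6 with

$$w=\min\{T,\lfloor U/768\rfloor\},\qquad u=k=\min\{k_0,\lfloor S/2\rfloor,\lfloor T/w\rfloor\}.$$

Then $uw=\Omega(\min\{T,SU,k_0U\})$. In both cases,

$$R=\Omega\Big(\frac{\min\{T,\,SU,\,(m+\mathcal I)U\}}{\log(T+1)}\Big).\tag{15}$$

**Corruption.** Let $F=\min\{T,SU,\sqrt{S\Gamma U}\}$. If $F\le1536\max\{B,\sqrt{SKT}\}$, then (13) gives $R=\Omega(F)$. Otherwise $F\ge1536S$ and $F\ge2U$. Set

$$u=\lfloor S/2\rfloor,\qquad w=\Big\lfloor\frac F{1536S}\Big\rfloor,\qquad k=\Big\lceil\frac{768uw}U\Big\rceil .$$

Then $w\ge1$, $uw\le T$ and $uw\le kU/768$. Since $F\le SU$, we have $k\le\lceil u/2\rceil\le u$. Also $k\le F/(4U)+1\le F/U$, so

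$$kw\le\frac{F^2}{1536SU}\le\Gamma .$$

Lemma A.6 gives $R\ge uw/16=\Omega(F)$. In both cases,

$$R=\Omega\big(\min\{T,\,SU,\,\sqrt{S\Gamma U}\}\big).\tag{16}$$

**Overall bound.** Since $\bar S\le3S/2$, the quantity $\Phi_B$ is at most a constant times the sum of $B$ and the three minima in (13), (15) and (16). This proves the theorem. ∎
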